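\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\dom}{\mathit{dom}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\AMNV}{\textsc{AtMost-NValue}\xspace}
\newcommand{\PROB}{\textnormal{\textsc{AtMost-NValue}-\textbf{Cons}(\textsl{holes})}\xspace}
\newcommand{\etal}{\emph{et al.}}

\begin{document}

\title{A Simple Proof of the Quadratic Kernel for\\ \AMNV Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short, self-contained proof of a theorem of Gaspers and
  Szeider: given an \AMNV constraint over an ordered set of values,
  with $k$ holes in its domains, one can compute in linear time a
  consistency-equivalent constraint that has $O(k^2)$ variables and
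  $O(k^2)$ values. The greedy algorithm for hole-free domains divides
  the values into layers. We keep $O(k)$ layers and $O(k)$ values in
  each of them. This defines the kernel in one step, its size is evident
  from the definition, and its correctness rests on a single exchange
  argument.
\end{abstract}

\section{Introduction}

Resource allocation problems often ask that a collection of tasks be
served by few distinct resources. In constraint programming this is
expressed by the global constraint \AMNV, which allows its variables to
take at most $N$ different values. Checking its consistency amounts to
solving a hitting set problem and is NP-complete
\cite{BessiereEtal06}. However, a greedy algorithm suffices if every
domain is an interval \cite{Beldiceanu01}. Bessi\`ere
\etal~\cite{BessiereEtal08} therefore took the total number $k$ of
\emph{holes} in the domains as a parameter, and showed that the problem
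is fixed-parameter tractable.

Gaspers and Szeider strengthened this to a guarantee for preprocessing:
linear time suffices to compute an equivalent constraint, a
\emph{kernel}, with $O(k^2)$ variables and values. This is the main
theorem of \cite{GaspersSzeider11} and the central positive result
(Theorem~8) of \cite{GaspersSzeider14}. Fomin \etal~\cite{FominEtal12}
applied it to transversals of multiple intervals. The only proof we are
aware of is the original one. It applies three reduction rules
exhaustively, before and after a scan that classifies intervals as
leaders and followers, tracks which leaders are ``popular,'' and merges
their followers. The analysis follows the changing state of this scan
through five lemmas and five claims.

We prove the same theorem, including the linear running time, by a
direct construction. Let $f(u)$ be the value that the greedy algorithm
for the hole-free domains would choose after~$u$. Grouping the values by
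the number of greedy steps that remain gives a sequence of
\emph{layers}. We \emph{mark} the first value, the last value, and the
$O(k)$ right endpoints of intervals in domains with holes. The kernel
then comes from two observations.
\begin{enumerate}
\item[(i)] \emph{Few values per layer}: we only need the values reached
  from a mark by iterating $f$, and each mark contributes at most one
  such value to a layer.
\item[(ii)] \emph{Few layers}: if neither a layer nor the next one
  contains a mark, then we can skip the layer and decrease $N$ by one.
\end{enumerate}
There are no rules to be applied exhaustively and no invariants to be
maintained. The size bound is a product of two counts, and the algorithm
consists of a few passes over arrays.

Several ingredients have predecessors. The ideas of pushing the values
of a solution to the right, and of shortening $O(k)$ greedy chains
simultaneously while decreasing $N$, are due to Gaspers and Szeider
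\cite{GaspersSzeider11,GaspersSzeider14}. Our orbits and skipped layers
take over the roles of their followers and merges. Layered trees of
greedy steps are familiar from distance computations in interval graphs
(see \cite{GavoillePaul08} and \cite[Lemma~7]{HeEtal20}), and skipping a
layer resembles the folding of a degree-2 vertex for \textsc{Vertex
  Cover} \cite{ChenKanjJia01}. Our contribution is to observe that one
layering, computed on the input, determines all the reductions in
advance. The proof does not rely on any of the cited results.

\subsection*{Outline}

Section~\ref{sec:background} fixes the problem and its encoding.
Section~\ref{sec:kernel} states the theorem, constructs the kernel, and
gives an example. After the concluding remarks in
Section~\ref{sec:conclusion}, Appendix~\ref{app:proof} verifies the
correctness, the size bound, and the running time.

\section{Formal Background}
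\label{sec:background}

A \emph{kernelization} is a polynomial-time algorithm that maps each
instance of a parameterized problem to an equivalent instance whose size
and parameter are bounded by a computable function of the original
parameter. One speaks of a \emph{polynomial kernel} when this bound is a
polynomial.

An \AMNV constraint is a tuple $\II=(X,D,\dom,N)$. Here $X$ is a finite
set of variables, $D$ is a finite totally ordered set of values, each
$x\in X$ has a non-empty domain $\dom(x)\subseteq D$, and $N$ is an
integer. A \emph{hitting set} of $\II$ is a subset of $D$ that meets
every domain, and a \emph{solution} is a hitting set with at most $N$
elements. The constraint is \emph{consistent} if it has a solution.

We identify values with their ranks in $D$ and write $[l,r]=\{v\in D :
l\le v\le r\}$. The \emph{intervals} of a variable are the maximal sets
of this form inside its domain. A variable with $h+1$ intervals has $h$
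\emph{holes}. We study the following problem.
\begin{quote}
  \PROB

  \emph{Instance:} An \AMNV constraint $\II=(X,D,\dom,N)$.

  \emph{Parameter:} The total number $k$ of holes of the variables in $X$.

  \emph{Question:} Does $\II$ have a solution?
\end{quote}
As in \cite{GaspersSzeider14}, a domain is represented by the endpoints
of its intervals, and \emph{linear time} means $O(|X|+|D|+k)$ steps of a
random access machine. After one counting sort we may assume that the
intervals of each variable are listed from left to right.

Two elements $u<v$ of a set $S\subseteq D$ are \emph{neighbors} in $S$
if no element of $S$ lies strictly between them.

\section{A Quadratic Kernel for \AMNV Constraints}
\label{sec:kernel}

\begin{theorem}[\cite{GaspersSzeider11,GaspersSzeider14}]\label{thm:kernel}
  There is a linear-time kernelization for \PROB whose output has
  $O(k^2)$ variables and $O(k^2)$ values. Thus the problem admits a
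  polynomial kernel.
\end{theorem}

Our kernel will have at most $8(k+1)^2$ variables, at most $8(k+1)^2$
values, and at most $k$ holes.

To avoid boundary cases, we add a new smallest and a new largest value,
add for each of them a variable whose domain is just that value, and
increase $N$ by two. This affects neither consistency nor~$k$. From now
on $\II=(X,D,\dom,N)$ denotes the resulting instance, with
$D=\{1,\dots,m\}$. Every hitting set contains $1$ and $m$.

We call a variable \emph{special} if it has a hole or is one of the two
new variables. All other variables, and their domains, are
\emph{ordinary}. A \emph{mark} is the right endpoint of an interval of a
special variable. In particular, $1$ and $m$ are marks. There are at
most $k+2$ special variables, and since a variable with $h\ge 1$ holes
has $h+1\le 2h$ intervals, there are at most $2k+2$ marks.

\subsection{Orbits and Layers}

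For $u\in D$ we define the greedy step
\[
  f(u)=\min\bigl(\{m\}\cup\{\,r : [l,r]\text{ is an ordinary domain and }l>u\,\}\bigr).
\]
The function $f$ is non-decreasing, $f(u)>u$ for $u<m$, and $f(m)=m$.
For values $u<v$, the inequality $v\le f(u)$ says precisely that no
ordinary domain lies strictly between $u$ and $v$. This gives the
following.

\begin{property}\label{prop:step}
  A set $S\subseteq D$ with $1,m\in S$ meets all ordinary domains if and
  only if $v\le f(u)$ holds for all neighbors $u<v$ in $S$.
\end{property}

The \emph{orbit} of $u$ is the set $\{u,f(u),f^2(u),\dots\}$, and the
\emph{depth} $d(u)$ is the least $i\ge 0$ with $f^i(u)=m$. The classes
of values of equal depth are the \emph{layers}. If $u\le v$, then
$f^i(u)\le f^i(v)$ for all $i$, and so $d(u)\ge d(v)$. Hence the layers
are intervals. From left to right they have depths $d(1),d(1)-1,\dots,0$.
The last layer is $\{m\}$, and $f$ maps each of the remaining layers
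into the next one.

\begin{property}\label{prop:layer}
  An orbit contains at most one value of each layer. A hitting set
  contains at least one value of each layer.
\end{property}

For the second statement, note that a hitting set contains $1$ and $m$,
and that by Property~\ref{prop:step} any two neighbors in it belong to
the same layer or to consecutive layers.

\subsection{Kernelization Algorithm}

A layer is \emph{kept} if it contains a mark or the next layer does.
Otherwise it is \emph{skipped}. Let $q$ be the number of skipped layers.
For $u<m$, let $g(u)$ be the first of the values $f(u),f^2(u),\dots$ that
lies in a kept layer. It exists because $\{m\}$ is kept. The kernel
$\II'=(X',D',\dom',N')$ is defined as follows.
\begin{enumerate}
\item $D'$ consists of the values that lie in a kept layer and in the
  orbit of some mark. It inherits its order from $D$.
\item Each special variable $x$ is retained, with
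  $\dom'(x)=\dom(x)\cap D'$.
\item The ordinary variables are replaced by one variable $y_u$ for each
  $u\in D'\setminus\{m\}$, with $\dom'(y_u)=[u+1,g(u)]\cap D'$.
\item $N'=N-q$.
\end{enumerate}
No domain is empty, since $D'$ contains all marks and contains $g(u)$
for every $u\in D'\setminus\{m\}$.

\begin{property}\label{prop:mono}
  The function $g$ is non-decreasing on $D'\setminus\{m\}$.
\end{property}

Indeed, let $u<v$ belong to this set. If they share a layer, then $g$
applies the same power of $f$ to both. If not, the layer of $v$ is a
kept layer to the right of $u$. Then $g(u)$ lies in or before this
layer, whereas $g(v)$ lies after it.

\begin{example}
  Let $m=17$ and $N=7$. Take the special domains $\{1\}$, $\{17\}$, and
  $\{3,14\}$, and the ordinary domains $[i,i+2]$ for $2\le i\le 14$.
  Then $f(u)=\min(u+3,17)$. The layers are shown below, with the marks
  underlined.
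  \[
    \underline{1}\;\mid\;2\;\;\underline{3}\;\;4\;\mid\;
    \underbrace{5\;\;6\;\;7\;\mid\;8\;\;9\;\;10}_{\text{skipped}}\;\mid\;
    11\;\;12\;\;13\;\mid\;\underline{14}\;\;15\;\;16\;\mid\;\underline{17}
  \]
  We get $q=2$, $N'=5$, and $D'=\{1,3,4,12,13,14,15,16,17\}$. From
  $g(3)=12$ and $g(4)=13$ we obtain the domains $\dom'(y_3)=\{4,12\}$
  and $\dom'(y_4)=\{12,13\}$, both of which are intervals of $D'$. The
  kernel has the solution $\{1,4,13,14,17\}$. Following the orbit of $4$
  through the skipped layers extends it to the solution
  $\{1,4,7,10,13,14,17\}$ of $\II$. \hfill$\dashv$
\end{example}

The example shows the general pattern, which is proved in
Appendix~\ref{app:proof}. A solution of $\II$ that has been pushed to the
right crosses the skipped layers by greedy steps. These steps can be
deleted, and they can be restored in any solution of $\II'$.

\section{Conclusion}
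\label{sec:conclusion}

We have obtained the linear-time quadratic kernel for \AMNV constraints
by intersecting $O(k)$ orbits of the greedy step with $O(k)$ of its
layers. The order of the bound is that of Gaspers and Szeider, and the
construction shows where each of its two factors comes from. We leave
open whether a kernel with $o(k^2)$ variables and values exists.

\appendix

\section{Appendix: Proof of Theorem~\ref{thm:kernel}}
\label{app:proof}

We first show that $\II$ and $\II'$ are equivalent, and then turn to the
size of $\II'$ and the time needed to compute it.

\begin{lemma}\label{lem:forward}
  If $\II$ has a solution, then so does $\II'$.
\end{lemma}
\begin{proof}
  Choose a solution $S$ of $\II$ that minimizes $\sum_{v\in S}(m-v)$. We
  claim that
  \begin{equation}\label{eq:tight}
    \text{if $u<v$ are neighbors in $S$ and $v$ is not a mark, then $v=f(u)$.}
    \tag{$*$}
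  \end{equation}
  Otherwise $v<f(u)$ by Property~\ref{prop:step}. As $v$ is not a mark,
  a domain that contains $v$ but not $v+1$ is an ordinary domain
  $[l,v]$. Now $v<f(u)$ forces $l\le u$, so this domain contains $u$.
  Hence $(S\setminus\{v\})\cup\{v+1\}$ is a solution with a smaller sum,
  a contradiction.

  Since $1$ is a mark, \eqref{eq:tight} implies that each element of $S$
  lies in the orbit of a mark. Thus $S'=S\cap D'$ is exactly the part of
  $S$ in the kept layers. By Property~\ref{prop:layer}, $S'$ meets every
  kept layer and $|S'|\le |S|-q\le N'$. We check that $S'$ meets all
  domains of $\II'$.

  Consider a variable $y_u$. Since $1,m\in S'$, there are neighbors
  $a<b$ in $S'$ with $a\le u<b$. The elements of $S$ strictly between
  $a$ and $b$ lie in skipped layers, so they are not marks. By
  \eqref{eq:tight} they are $f(a),\dots,f^j(a)$ for some $j\ge 0$.
  Property~\ref{prop:step}, the definition of $g$, and
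  Property~\ref{prop:mono} give, in this order,
  \[
    b\le f^{j+1}(a)\le g(a)\le g(u).
  \]
  Therefore $b\in\dom'(y_u)$.

  Consider a special variable $x$, and let $v\in S$ lie in an interval
  $[l,r]$ of $x$. If the layer of $v$ is kept, then $v\in
  S'\cap\dom'(x)$. Suppose that it is skipped. As $r$ is a mark, both
  the layer of $r$ and the layer $L$ just before it are kept, so $v$
  lies to the left of $L$. Then $L\subseteq[v,r]\subseteq\dom(x)$, and
  $S'$ meets $L$.
\end{proof}

\begin{lemma}\label{lem:backward}
  Every solution $S'$ of $\II'$ extends to a solution of $\II$.
\end{lemma}
\begin{proof}
  The set $S'$ meets the domains of all special variables, and in
  particular contains $1$ and $m$. For each pair of neighbors $a<b$ in
  $S'$, add the values of the orbit of $a$ that lie strictly between $a$
  and $b$. These are $f(a),\dots,f^j(a)$ for some $j\ge 0$ with
  $b\le f^{j+1}(a)$. By Property~\ref{prop:step}, the resulting set $S$
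  is a hitting set of $\II$.

  Since $S'$ meets $\dom'(y_a)$, we have $b\le g(a)$. So the values added
  between $a$ and $b$ precede $g(a)$ in the orbit of $a$, and lie in
  skipped layers. A skipped layer is an interval disjoint from $S'$.
  Hence it lies between a single pair of neighbors in $S'$, and by
  Property~\ref{prop:layer} it receives at most one value. Thus
  $|S|\le|S'|+q\le N$.
\end{proof}

\paragraph{Kernel size.}
Each of the at most $2k+2$ marks causes at most two layers to be kept,
and the mark $1$ only one. So at most $4k+3$ layers are kept. By
Property~\ref{prop:layer}, each of them contains at most $2k+2$ values
of $D'$. Consequently
\[
  |D'|\le(2k+2)(4k+3)\le 8(k+1)^2
  \qquad\text{and}\qquad
  |X'|\le(|D'|-1)+(k+2)\le(k+1)(8k+7)\le 8(k+1)^2 .
\]
The intersection of an interval of $D$ with $D'$ consists of consecutive
elements of $D'$. Hence the variables $y_u$ have no holes and no special
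variable gains a hole, so $\II'$ has at most $k$ holes. Finally, we
replace $N'$ by $0$ if it is negative and by $|D'|$ if it exceeds
$|D'|$. This preserves the answer, as $X'\ne\emptyset$. The kernel is
then described by $O(k^2)$ integers of magnitude $O(k^2)$.

\paragraph{Running time.}
Each of the following steps takes time $O(|X|+m+k)$.
\begin{enumerate}
\item Read the intervals once to find the marks and, for each value $l$,
  the smallest right endpoint $c(l)$ of an ordinary domain starting at
  $l$. Put $c(l)=m$ if there is no such domain.
\item Starting from $f(m)=m$ and $d(m)=0$, compute
  $f(u)=\min(c(u+1),f(u+1))$ and $d(u)=d(f(u))+1$ for $u=m-1,\dots,1$.
\item For each mark $v$, record that the layers of depth $d(v)$ and, if
  present, $d(v)+1$ are kept. Count the other layers to obtain $q$.
\item For $u=m-1,\dots,1$, set $g(u)=f(u)$ if the layer of $f(u)$ is
  kept, and $g(u)=g(f(u))$ otherwise.
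\item Flag the marks. Then, for $u=1,\dots,m-1$, flag $f(u)$ if $u$ is
  flagged. The flagged values in kept layers form $D'$.
\item Compute the prefix counts $p(v)=|\{w\in D' : w\le v\}|$ for
  $0\le v\le m$. In terms of ranks in $D'$, the set $[l,r]\cap D'$ is the
  interval from $p(l-1)+1$ to $p(r)$. Use this to write each interval of
  $\II'$ in constant time, joining successive intervals of a special
  variable if they have become adjacent.
\end{enumerate}
Together with Lemmas~\ref{lem:forward} and~\ref{lem:backward} and the
size bound, this establishes Theorem~\ref{thm:kernel}. \qed

\end{document}
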